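# SOS is not automatizable in the real-number model, even approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

O'Donnell observed that a low-degree Sum-of-Squares (SOS) proof may need exponentially many bits. The huge numbers in his example come from repeated squaring, so one might hope that unit-cost arithmetic removes the difficulty. This note shows, unconditionally, that it does not if running time must be bounded in terms of the number of variables alone.

The machine is a real RAM with arithmetic, comparisons, radicals of any order, and roots of polynomials of degree below $2^n$. It has no floor function and no transcendental functions. I give explicitly bounded quadratic systems, with $O(n)$ variables and two rational parameters, from which $s^2\le 0$ has a degree-2 proof. No such machine whose running time is bounded by a function of $n$ always finds a proof of $s^2\le 1$, even if degree $cn$ is allowed. For systems in $N$ Boolean variables with degree-2 refutations, finding a refutation of any degree, written out in monomials, takes time $2^{\Omega(\sqrt N)}$ when a polynomial root costs its degree. The parameters have unbounded bit-length, so these are not Turing machine lower bounds.

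The construction also gives an integer quartic in $O(n)$ variables that is a sum of squares of real polynomials, but needs denominators of degree $\Omega(n)$ as a sum of squares of rational functions over $\mathbb Q$.

**Keywords and phrases** Sum-of-Squares, automatizability, real RAM, rational certificates

## 1 Introduction

Say you are handed polynomial constraints $q_j(x)=0$ and $r_j(x)\ge0$, and you wish to certify that they imply $p(x)\ge\theta$. A degree-$d$ SOS proof is an identity

$$p-\theta=\sigma_0+\sum_j\sigma_jr_j+\sum_jv_jq_j \tag{1}$$

in which the $\sigma_j$ are sums of squares and every term has degree at most $d$. A refutation is a proof of $-1\ge0$. I'll call a proof *over* an ordered field $F$ if all its coefficients lie in $F$ and each $\sigma_j$ is a nonnegative $F$-combination of squares from $F[x]$. By $LDL^\top$ decomposition, a positive semidefinite Gram matrix with entries in $F$ is just as good.

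O'Donnell [17] asked whether the existence of (1) lets us efficiently find a proof of a slightly weaker inequality, assuming the constraints explicitly bound every variable. He guessed not, and gave an example in which all degree-2 proofs have doubly exponential coefficients. Raghavendra and Weitz [18] made the example Boolean, and Hakoniemi [11] obtained exponential bit-complexity in every degree.

In all three examples, polynomially many arithmetic operations produce the proof. The only expensive step is printing it in binary. So let's make numbers free and see whether anything is left of the problem.

**The model.** A *program* is a finite sequence of instructions that starts from the input coefficients and finitely many real constants. Each instruction computes one of the following:

- a sum, difference, product or quotient;
- a positive $k$th root, where $k$ is any integer specified in the instruction;
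- a specified real root of a nonzero univariate polynomial whose coefficients have been computed.

A polynomial root costs the degree of the polynomial, and every other instruction costs 1. The output is a list of monomials together with registers holding the coefficients of a proof. Each output monomial costs 1.

An algorithm chooses its program by branching on comparisons. If its running time is bounded in terms of the dimension, it uses only finitely many programs in each dimension. That is the only property I need. The algorithm may therefore be nonuniform, flip coins, and consult any yes/no oracle, including one for exact semidefinite feasibility. Exact eigenvalue and Cholesky decompositions take polynomial time in this model. Floor, exp and log are not available.

**Question.** In this model, can one find approximate SOS proofs in time polynomial in the number of variables, whenever a constant-degree proof exists? What if the output may have larger degree?

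The answer to both parts is no. There are three results, in which $c>0$ is an absolute constant.

1. For explicitly bounded systems in $O(n)$ variables with degree-2 proofs, no running time depending only on $n$ suffices, as long as polynomial roots have degree below $2^n$. This holds with constant additive error and output degree $cn$ (Theorem 4).
2. For systems in $N$ Boolean variables with degree-2 refutations, finding any refutation takes time $2^{\Omega(\sqrt N)}$ in this model (Theorem 6).
3. There is an integer quartic in $O(n)$ variables that is SOS over $\mathbb R$ but needs denominators of degree $\Omega(n)$ over $\mathbb Q$ (Theorem 7). This statement involves no model of computation.

The inputs in the first two results have bounded rational coefficients of unbounded bit-length. I do not settle O'Donnell's question for Turing machines.

**Earlier work.** Sufficient conditions for finding SOS proofs efficiently appear in [18, 10, 4, 14], and approximate membership in the SOS cone is treated in [8]. The criteria of [18, 4] allow the degree to grow by a constant factor, so it matters whether a lower bound survives an increase in degree.

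Optimal solutions of semidefinite programs can have large algebraic degree [16], and Galois theory has been used to rule out exact algorithms [1, 2]. Renegar [19] showed that approximating a root takes unboundedly many arithmetic operations as the accuracy grows, and Hochbaum [12] applied this to nonlinear optimization. A small parameter $\delta$ plays the role of that accuracy below.

Scheiderer [20] found rational polynomials that are SOS over $\mathbb R$ but not over $\mathbb Q$, and studied their denominators. Linear lower bounds on denominators of quartics are known over $\mathbb R$ [3], necessarily for quartics that are not SOS.

The new ingredient here is an irrationality obstruction that persists from degree 2 up to linear degree. Its proof adapts Grigoriev's pseudoexpectation for parity constraints [9].

## 2 SOS-provable, but only with the right irrational numbers

Let $n$ be large, and put $\ell=2^n$ and $\kappa=2^{3n}$. There are $9n+4$ variables,

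$$z_0,\dots,z_{4n},\qquad y_0,\dots,y_{4n},\qquad t,\qquad g_1,\dots,g_n,\qquad s,$$

and $g_0$ is another name for $z_{n+1}$. Fix a permutation $\pi$ of $\{1,\dots,n\}$, to be chosen in Section 2.1, and let $\iota(i)=n-i+1+\pi(i)\le 2n$. For parameters $a\in[1,2]$ and $\delta\in(0,1]$, the equations are

$$\begin{aligned}
&z_{j+1}=z_j^2,\qquad y_{j+1}=y_j^2 &&(0\le j<4n),\\
&z_0y_0=1,\qquad z_{4n}=z_{3n}+a,\\
&t\,y_{3n-1}=y_{4n-1},\qquad t^2+a\,y_{4n}=1,\\
&g_i^2=g_{i-1}z_{\iota(i)} &&(1\le i\le n),\\
&g_n=g_0+\delta s^2 .
\end{aligned}\tag{K}$$

We also impose $x^2\le25$ for every variable $x$. Dividing the variables by 5 would put this in the form $x^2\le1$.

Let $\xi$ be the unique positive solution of $\xi^\ell=\xi+a$, so that $1<\xi<2$, and let $\alpha=\xi^{1/\kappa}$. Give each variable an integer exponent:

$$e(z_j)=2^j,\qquad e(y_j)=-2^j,\qquad e(t)=2^{3n-1}-2^{4n-1},$$

$$e(g_i)=2^{n-i}\Big(2+\sum_{j\le i}2^{\pi(j)}\Big),\qquad e(s)=2^n .$$

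The values $x=\alpha^{e(x)}$ lie in $(1/4,4)$ and satisfy every equation except the last. Moreover $e(g_n)=2^{n+1}=e(g_0)$, whatever $\pi$ is. So changing $s$ to 0 gives a true solution.

Here is a degree-2 proof that $s^2\le0$. Write $f\equiv f'$ if $f-f'$ is a real linear combination of the equations. Write $f\succeq f'$ if $f-f'$ is such a combination plus a sum of squares of affine polynomials. Capital letters denote variables divided by $\alpha^{e(x)}$. Put $A_j=Z_j-1$, $B_j=Y_j-1$, and $\rho=\xi^{1-\ell}\in(0,1)$.

The squaring equations give $A_{j+1}\equiv2A_j+A_j^2\succeq2A_j$, and likewise $B_{j+1}\succeq2B_j$. The equation $z_{4n}=z_{3n}+a$ gives

$$\rho A_{3n}\equiv A_{4n}\succeq\ell A_{3n},$$

so $0\succeq A_{3n}$. Expanding $(T-Y_{3n-1})^2$ gives

$$T^2-1\succeq2B_{4n-1}-B_{3n}\succeq(\ell-1)B_{3n}.$$

The equation $t^2+ay_{4n}=1$ now yields

$$0\equiv\rho(T^2-1)+(1-\rho)B_{4n}\succeq(\ell-\rho)B_{3n}.$$

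Hence $0\succeq A_j$ and $0\succeq B_j$ for all $j\le3n$. Since $A_1+B_1\equiv(Z_0-Y_0)^2$, we also have $A_{n+1}\succeq2^nA_1\succeq0$. In other words, $G_0\succeq1$.

In the other direction, $G_0^2\equiv Z_{n+2}\preceq1$, and

$$2G_i^2\equiv2G_{i-1}Z_{\iota(i)}\preceq G_{i-1}^2+Z_{\iota(i)+1}\preceq G_{i-1}^2+1 .$$

By induction $G_n^2\preceq1$, so $2G_n\preceq G_n^2+1\preceq2$. Therefore

$$\delta s^2\equiv\alpha^{2^{n+1}}(G_n-G_0)\preceq0. \tag{2}$$

This proof does not use the bounds $x^2\le25$. Its multipliers have magnitude $2^{O(n)}/\delta$, and all its coefficients are easy to compute from $a$, $\delta$ and $\alpha$. The rest of this section shows that the irrational numbers can't be avoided.

### 2.1 Hiding a coincidence

The equality $e(g_n)=e(g_0)$ holds because the numbers $2^{\pi(j)}$ form a geometric series in scrambled order. I'll choose $\pi$ so that low-degree reasoning can't unscramble it.

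For an integer vector $u$ indexed by the variables, let $e(u)=\sum_xu_xe(x)$. Define

$$d_j(u)=\sum_{i=j}^n2^{n-i}u_{g_i}\qquad(1\le j\le n).$$

Then

$$e(u)=\sum_{j=1}^nd_j(u)\,2^{\pi(j)}+(\text{a quantity independent of }\pi). \tag{3}$$

Let $D=\lfloor cn\rfloor$. Call $u$ a *short relation* if $\|u\|_1\le2D$ and $\kappa$ divides $e(u)$.

▶ **Lemma 1.** *There is a constant $0<c\le1/10$ such that, for all large $n$, some $\pi$ has the following property. For every short relation $u$, more than $2n/3$ of the numbers $d_j(u)$ are equal.*

*Proof.* Choose $\pi$ uniformly at random. Fix $u$ with $\|u\|_1\le2D$ such that no value occurs more than $2n/3$ times among the $d_j=d_j(u)$. This condition does not depend on $\pi$.

Take a maximal family of disjoint pairs $\{i,j\}$ with $d_i\ne d_j$. The unpaired indices all have the same value, so there are at least $n/6$ pairs. Keep $k=\lfloor n/40\rfloor$ of them.

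By (3), exchanging $\pi(i)$ and $\pi(j)$ changes $e(u)$ by $\pm(d_i-d_j)(2^{\pi(i)}-2^{\pi(j)})$. Call the 2-adic valuation of this number the *level* of the pair. It equals

$$v_2(d_i-d_j)+\min(\pi(i),\pi(j)).$$

Since $|d_i-d_j|\le2^{n-1}\|u\|_1<2^{2n}$, every level is below $3n$.

Expose the unordered sets $\{\pi(i),\pi(j)\}$ one pair at a time. To repeat an earlier level, the new set must contain one of at most $k$ specified numbers. This has conditional probability at most $2k/(n-2k)<1/16$. So the probability of $k/2$ or more repeats is at most $2^k16^{-k/2}=2^{-k}$.

Otherwise, at least $k/2$ pairs have distinct levels. Expose all of $\pi$ except the order within these pairs. Different choices of these orders give different residues of $e(u)$ modulo $\kappa$, as one sees from the lowest level at which they differ. Thus

$$\Pr[\kappa\mid e(u)]\le2^{-k}+2^{-k/2}.$$

The number of vectors $u$ is at most $2^{2D}\binom{9n+4+2D}{2D}=2^{O(c\log(1/c))n}$. For small $c$, a union bound finishes the proof. ◀

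Fix such a $\pi$, and let $\tau(u)$ be the majority value of the $d_j(u)$. Three subsets of $\{1,\dots,n\}$ of size more than $2n/3$ have a common element. Hence

$$\tau(u+u')=\tau(u)+\tau(u')\quad\text{whenever }u,\ u',\ u+u'\text{ are short relations.} \tag{4}$$

Identify monomials with their exponent vectors. The difference of two monomials in the same equation of (K) is a short relation, and we can read off its $\tau$.

- For equations not involving $g_1,\dots,g_n$, all the $d_j$ vanish, so $\tau=0$.
- For $g_i^2$ against $g_{i-1}z_{\iota(i)}$, only $d_i$ is nonzero, so $\tau=0$.
- For $s^2$ against $g_0$, we have $\tau=0$.
- For $g_n$ against $g_0$, every $d_j$ is 1, so $\tau=1$.

### 2.2 A pseudoexpectation that is almost a point

We now make $\delta$ infinitesimal. Let $\Omega$ be an ordered field containing $\mathbb R$. Every element of $\Omega$ that is bounded by a real number differs infinitesimally from a unique real, its *standard part* $\operatorname{st}(\cdot)$. For a subfield $F$, the standard parts of its bounded elements form its *residue field* $\operatorname{res}F\subseteq\mathbb R$. Write $\beta\sim\beta'$ if $\beta=(1+\epsilon)\beta'$ for an infinitesimal $\epsilon$. In that case $\beta$ and $\beta'$ have the same sign, or are both zero.

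▶ **Lemma 2.** *Let $a,\delta,\alpha\in\Omega$ be positive, with $1\le a\le2$ and $\delta$ infinitesimal, and suppose that $\xi=\alpha^\kappa$ satisfies $\xi^\ell=\xi+a$. Let $F\subseteq\Omega$ be a field containing $a,\delta,\xi$. Suppose that $\operatorname{st}\alpha$ has degree $\kappa$ over $\operatorname{res}F$. Then there is an $F$-linear map $\tilde{\mathbf E}:F[x]_{\le D}\to\Omega$ such that:*

*(a) $\tilde{\mathbf E}[1]=1$, and $\tilde{\mathbf E}[x^u]$ is $\alpha^{e(u)}$ times an integer power of $1+\delta$;*

*(b) $\tilde{\mathbf E}[q]=0$ for every equation $q=0$ of (K);*

*(c) $\tilde{\mathbf E}[hh']\sim\tilde{\mathbf E}[h]\,\tilde{\mathbf E}[h']$ whenever $\deg h+\deg h'\le D$.*

*Proof.* Classify the monomials of degree at most $D$ by $e(u)$ modulo $\kappa$. In each class choose a representative of least degree, and let $\hat u$ denote the representative of $u$. Define

$$\varphi(u)=\tau(u-\hat u),\qquad\tilde{\mathbf E}[x^u]=\alpha^{e(u)}(1+\delta)^{\varphi(u)} .$$

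This gives (a).

By (4), monomials in the same class satisfy $\varphi(u)-\varphi(u')=\tau(u-u')$. So $\varphi$ is constant on the monomials of each equation other than the last, and these equations hold at $x=\alpha^{e(x)}$. For the last equation,

$$\tilde{\mathbf E}[g_n]=(1+\delta)\tilde{\mathbf E}[g_0],\qquad\tilde{\mathbf E}[s^2]=\tilde{\mathbf E}[g_0]. \tag{5}$$

This proves (b).

For (c), let $h=\sum_uh_ux^u$. For each representative $w$, put

$$H_w=\sum_{u:\ \hat u=w}h_u\,\alpha^{e(u)-e(w)}(1+\delta)^{\varphi(u)},\qquad\text{so that}\qquad\tilde{\mathbf E}[h]=\sum_wH_w\alpha^{e(w)} .$$

Each $\alpha^{e(u)-e(w)}$ is an integer power of $\xi$, so $H_w\in F$. Let $\|h\|=\max_w|H_w|$. The numbers $(\operatorname{st}\alpha)^{e(w)}$ are linearly independent over $\operatorname{res}F$, because their exponents are distinct modulo $\kappa$. It follows that

$$\operatorname{st}\big(\tilde{\mathbf E}[h]/\|h\|\big)\ne0\qquad\text{whenever }\|h\|\ne0. \tag{6}$$

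If $u$ occurs in $h$ and $u'$ occurs in $h'$, then $u+u'$ and $\hat u+\hat u'$ have degree at most $D$. Two applications of (4) give

$$\varphi(u+u')=\varphi(u)+\varphi(u')+\varphi(\hat u+\hat u').$$

Therefore, summing over the representatives that arise,

$$\tilde{\mathbf E}[hh']=\sum_{w,w'}H_wH'_{w'}\,\alpha^{e(w)+e(w')}(1+\delta)^{\varphi(w+w')} .$$

This differs from $\tilde{\mathbf E}[h]\tilde{\mathbf E}[h']$ by an infinitesimal multiple of $\|h\|\|h'\|$. If either norm is zero, both quantities vanish. Otherwise (6) gives (c). ◀

By (c), $\tilde{\mathbf E}$ is nonnegative on squares and on squares times $25-x^2$, and it vanishes on multiples of the equations, all within degree $D$. On the other hand, $\operatorname{st}\tilde{\mathbf E}[s^2]=(\operatorname{st}\alpha)^{2^{n+1}}>1$. So under the hypotheses of Lemma 2,

$$\text{there is no degree-}D\text{ proof of }s^2\le1\text{ over }F. \tag{7}$$

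This is consistent with (2), whose squares have coefficients outside $F$.

### 2.3 Even with radicals and eigenvalues

Next I'll show that an algorithm is confined to such a field. The following lemma applies to (K) and to its Boolean version in Section 2.4.

▶ **Lemma 3.** *Consider finitely many programs, all of whose polynomial-root instructions have degree below $\ell$. Suppose that for every rational $(a,\delta)\in[1,2]\times(0,1]$, one of them outputs a valid proof of a given inequality. Then there are $\Omega,F,a,\delta,\alpha$ as in Lemma 2 for which that inequality has a proof over $F$, using only the monomials output by one of the programs.*

*Proof.* Let $k_0\subset\mathbb R$ be the field generated by the programs' constants. Choose $\bar a\in(1,2)$ transcendental over $k_0$, and a sequence of rational inputs $(a_i,\delta_i)\to(\bar a,0)$. After passing to a subsequence, one program succeeds on all of them.

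Let $\Omega$ be the ordered field of real sequences modulo a nonprincipal ultrafilter. The inputs define elements $a,\delta\in\Omega$, and we similarly get $\xi,\alpha$ and one element for each register. Polynomial equations and inequalities that hold at every index hold in $\Omega$. So the output is a valid proof over the field $F_1$ generated by the registers over $F_0=k_0(a,\delta)$.

Take $F=F_1(\xi)$. It remains to find the degree of $\operatorname{st}\alpha$ over $\operatorname{res}F$.

*The residue field.* Every nonzero polynomial in $a,\delta$ over $k_0$ is a power of $\delta$ times an element with nonzero standard part in $k_0(\bar a)$. Hence $\operatorname{res}F_0=k_0(\bar a)$.

Call a finite group *small* if it does not have the alternating group on $\ell$ points as a quotient of a subgroup. That alternating group is simple, so small groups are closed under subgroups, quotients and extensions. Solvable groups are small, and so is the symmetric group on $\ell-1$ points.

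Each instruction adjoins a root of a binomial or of a polynomial of degree below $\ell$. Adjoining all roots of all conjugates of these polynomials, one instruction at a time, places $F_1$ in a finite Galois extension $L/F_0$ with small group.

Extend the valuation of $F_1$, whose valuation ring consists of the bounded elements, to $L$. In residue characteristic zero, the residue extension of a finite Galois extension is Galois, and its group is a quotient of the decomposition subgroup [5, Section 5.2]. So $\operatorname{res}F_1$ embeds in a Galois extension $\bar L/k_0(\bar a)$ with small group.

*Irreducibility.* I claim that

$$P(X)=X^{\kappa\ell}-X^\kappa-\bar a$$

is irreducible over $\bar L$. To check this we may replace $k_0$ by its algebraic closure and $\bar L$ by the compositum, since the group stays small. Let $\Gamma$ be the Galois group of $P$ over $k_0(\bar a)$. It is the monodromy group of the map $X\mapsto X^{\kappa\ell}-X^\kappa$.

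The roots of $P$ fall into $\ell$ blocks of size $\kappa$, according to the value of $X^\kappa$. The polynomial $X^\ell-X$ has simple critical points with distinct critical values. Hence $\Gamma$ induces the full symmetric group on the blocks [21, Section 4.4]. At $\bar a=0$, the polynomial $P$ has one root of multiplicity $\kappa$, and its other roots are simple. A loop around 0 therefore gives an element $\omega\in\Gamma$ that is a $\kappa$-cycle on one block and fixes all other roots.

The Galois group $H$ of $P$ over $\bar L$ is normal in $\Gamma$, and $\Gamma/H$ is small. So $H$ induces a nontrivial normal subgroup of the symmetric group on the blocks, and is transitive on them. Choose $h\in H$ moving the block of $\omega$. The commutator $\omega h\omega^{-1}h^{-1}$ lies in $H$ and acts on that block as $\omega$ does. Thus $H$ is transitive on all the roots, which proves the claim.

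Consequently $\operatorname{st}\alpha$ has degree $\kappa\ell$ over $\operatorname{res}F_1$. Since $[\operatorname{res}F:\operatorname{res}F_1]\le[F:F_1]\le\ell$, its degree over $\operatorname{res}F$ is at least $\kappa$. It is at most $\kappa$ because $\operatorname{st}\xi\in\operatorname{res}F$. ◀

Together, (2), (7) and Lemma 3 give the first result.

▶ **Theorem 4.** *There is $c>0$ such that the following holds for all large $n$ and a suitable $\pi$. For every $a\in[1,2]$ and $\delta\in(0,1]$, the system (K) with the bounds $x^2\le25$ is feasible and has a degree-2 SOS proof of $s^2\le0$.*

*Consider any algorithm in the model of Section 1 whose running time is bounded by a function of $n$ and whose polynomial-root instructions have degree below $2^n$. For some rational $a,\delta$, it fails to output an SOS proof of $s^2\le1$ of degree at most $cn$.*

The threshold $2^n$ is exact. One root of degree $2^n$ gives $\xi$, and then $3n$ square roots give $\alpha$ and the proof (2).

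### 2.4 Even with Boolean variables, in any degree

As in [18, 11], a real variable can be imitated by a sum of Boolean ones. For each variable $x$, introduce a block $b_{x,1},\dots,b_{x,n}$ with axioms $b^2=b$, and substitute

$$x=50\Big(\frac1n\sum_ib_{x,i}-\frac12\Big)$$

into the equations (K) and the additional equation $s^2=g_0$. Call the resulting system (B). It consists of $O(N)$ quadratic equations with bounded coefficients in $N=n(9n+4)$ variables. It has a degree-2 refutation, since

$$0\succeq s^2\equiv g_0\succeq\alpha^{2^{n+1}} .$$

The *size* of a refutation is the number of distinct monomials in its squared polynomials and multipliers. Monomials may contain both $b$'s and $(1-b)$'s, and we work modulo the Boolean axioms.

Consider a block of $r$ Boolean variables with sum $S$. For $h$ of degree at most $r$, let $\Lambda h$ be the polynomial in $S$, of degree at most $\deg h$, giving the average of $h$ over assignments with that sum. I'll use the harmonic decomposition underlying Blekherman's symmetrization theorem. See [13, 7] for the decomposition and [6] for an orthogonal basis with integer coefficients.

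▶ **Fact 5.** *There is a family of rational polynomials $\chi$, of degrees at most $r/2$, with two properties.*

*(i) Modulo the Boolean axioms, every rational polynomial of degree $d\le r/2$ can be written as $\sum_\chi\chi\,f_\chi(S)$, with $f_\chi$ rational and $\deg\chi+\deg f_\chi\le d$.*

*(ii) We have $\Lambda(\chi\chi')=0$ for $\chi\ne\chi'$, and $\Lambda(\chi^2)$ is a positive rational multiple of $\prod_{0\le i<\deg\chi}(S-i)(r-S-i)$.*

Suppose that (B) has a refutation of size at most $2^{c'n}$ over a field $F$ as in Lemma 2, where $c'>0$ is a sufficiently small constant. We'll derive a contradiction.

Independently set each Boolean variable to 0 with probability $1/4$, set it to 1 with probability $1/4$, and otherwise leave it free. A monomial on more than $D/2-1$ variables survives with probability at most $(3/4)^{D/2-1}$. By the union and Chernoff bounds, some restriction kills all these monomials while setting at most $0.3n$ variables to 0, and at most $0.3n$ to 1, in each block. The restricted refutation has degree at most $D$.

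Let $r_x\ge0.4n$ be the number of free variables in block $x$, and let $S_x$ be their sum. We may regard $S_x$ as an affine polynomial in $x$ with rational coefficients. Since $0<\tilde{\mathbf E}[x]<4$, the sum of the whole block has pseudoexpectation between $0.5n$ and $0.58n$. Thus

$$\tilde{\mathbf E}[S_x]>0.1n,\qquad\tilde{\mathbf E}[r_x-S_x]>0.1n. \tag{8}$$

Apply $\Lambda$ in every block. Because $D\le r_x$, polynomials of degree at most $D$ are determined by their values on the possible block sums. We therefore get a polynomial identity in the $S_x$, or equivalently in the original variables $x$.

A term $vq$ becomes $(\Lambda v)q$. This is killed by $\tilde{\mathbf E}$, using (5) for the additional equation.

For a square $h^2$, apply Fact 5(i) blockwise to each monomial of $h$. This writes $h=\sum_\chi\chi f_\chi$, where now $\chi$ is a product of one basis element per block, $f_\chi\in F[x]$, and $\deg\chi+\deg f_\chi\le\deg h$. The blocks are averaged independently, so

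$$\Lambda(h^2)=\sum_\chi\Lambda(\chi^2)f_\chi^2 .$$

Each $\Lambda(\chi^2)$ is a positive constant times factors $S_x-i$ and $r_x-S_x-i$ with $i<D/2\le0.05n$. By (8) and Lemma 2(c), $\tilde{\mathbf E}[\Lambda(h^2)]\ge0$.

Applying $\tilde{\mathbf E}$ to the averaged refutation gives $-1\ge0$, the desired contradiction. By Lemma 3, a successful algorithm must therefore take a polynomial root of degree at least $2^n$ or output more than $2^{c'n}$ monomials. In summary:

▶ **Theorem 6.** *The Boolean systems (B) have $N=\Theta(n^2)$ variables and degree-2 SOS refutations. In the model of Section 1, any algorithm that outputs an SOS refutation of (B), of any degree, for all rational $a\in[1,2]$ and $\delta\in(0,1]$ has worst-case running time $2^{\Omega(\sqrt N)}$.*

## 3 Discussion

O'Donnell points out that a Gröbner basis computation handles his example, and wonders about generic extensions of SOS. Theorem 4 holds for many such extensions, provided they respect the degree bound.

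The reason is that Lemma 2 assigns a sign to every polynomial over $F$ of degree at most $D$, namely the sign of its pseudoexpectation. These signs respect sums and products just as the signs at an actual solution would. So they fool derivations that multiply inequalities, cancel positive factors, infer $h=0$ from $h^2=0$, or split into cases on a sign, as long as every line has degree at most $D$. Degree-truncated Gröbner computations are included. This remark does not extend to Theorem 6, because averaging over the blocks loses multiplicativity.

The lower bounds also have definite limits. They concern finding proofs, and say nothing about deciding whether one exists. They also rely on sending $\delta$ to zero with $n$ fixed. They give no superpolynomial bound for algorithms whose operation count may grow with the bit-length of the input.

## 4 Sums of squares over the rationals

Finally, let's return to small rational coefficients and ask for exact certificates. Take $a=3/2$ and $\delta=1$. Let $q_1,\dots,q_m$ be the equation polynomials of (K), doubled so that they have integer coefficients.

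By (2), there is a real linear combination $U=\sum_j\lambda_jq_j$, with $|\lambda_j|\le2^{O(n)}$, such that $U-s^2$ is SOS. Then $U+s^2$ is SOS too. For an integer $M=2^{O(n)}$ with $M\ge\sum_j\lambda_j^2$, define

$$f=M\sum_jq_j^2-s^4=\Big(M\sum_jq_j^2-U^2\Big)+(U-s^2)(U+s^2).$$

The first bracket is a positive semidefinite quadratic form in the $q_j$, by Cauchy–Schwarz. So the integer quartic $f$ is SOS over $\mathbb R$.

Now work over $\mathbb Q$. The polynomial $2X^{\kappa\ell}-2X^\kappa-3$ is irreducible, by Eisenstein's criterion at 2 applied to its reversal. Hence $\alpha$ has degree $\kappa$ over $\mathbb Q(\xi)$.

Order $\Omega=\mathbb R(\eta,\epsilon)$ so that $\eta$ is a positive infinitesimal and $\epsilon$ is positive but smaller than every positive element of $\mathbb R(\eta)$. The subfield $F=\mathbb Q(\xi)(\eta,\epsilon)$ has residue field $\mathbb Q(\xi)$. So Lemma 2 supplies a functional $\tilde{\mathbf E}$ for the parameters $a=3/2$ and $\delta=\eta^2$.

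Let $\tilde{\mathbf E}_0$ first substitute $\eta s$ for $s$ and then apply $\tilde{\mathbf E}$. This functional kills every $q_j$ and satisfies Lemma 2(c). It sends monomials to positive elements of $\mathbb R(\eta)$, and it is positive on each $25-x^2$. Since $\tilde{\mathbf E}_0[s^2]>0$, there is no rational degree-$D$ proof of $s^2\le0$.

To handle denominators, we need a functional that kills no nonzero rational polynomial. Assign distinct powers $w_x$ of $D+1$ to the variables. Let $\tilde{\mathbf E}_1$ first substitute $(1+\epsilon)^{w_x}x$ for each $x$ and then apply $\tilde{\mathbf E}_0$. It still satisfies Lemma 2(c). For a nonzero rational $h$ of degree at most $D$,

$$\tilde{\mathbf E}_1[h]=\sum_uh_u\,\tilde{\mathbf E}_0[x^u]\,(1+\epsilon)^{w\cdot u}\ne0,$$

because the exponents $w\cdot u$ are distinct and $\epsilon$ is transcendental over $\mathbb R(\eta)$. Thus $\tilde{\mathbf E}_1$ is strictly positive on every nonzero sum of squares of rational polynomials of degree at most $D/2$.

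Each $\tilde{\mathbf E}_1[q_j]$ is a polynomial in $\epsilon$ over $\mathbb R(\eta)$ with zero constant term. In contrast, $\tilde{\mathbf E}_1[s^4]\sim\eta^4\alpha^{2^{n+2}}$. It follows that $\tilde{\mathbf E}_1[f]<0$.

Suppose $\sigma\ne0$ is SOS over $\mathbb Q$ and $\deg\sigma\le D-4$. Then

$$\tilde{\mathbf E}_1[\sigma f]\sim\tilde{\mathbf E}_1[\sigma]\,\tilde{\mathbf E}_1[f]<0,$$

so $\sigma f$ is not SOS over $\mathbb Q$. We have shown:

▶ **Theorem 7.** *There is $c>0$ such that the following hold for all large $n$.*

*(i) For a suitable $\pi$, the system (K) with $a=3/2$ and $\delta=1$ has a degree-2 SOS proof of $s^2\le0$ over $\mathbb R$. Every SOS proof of $s^2\le0$ over $\mathbb Q$ has degree more than $cn$, even using the bounds $x^2\le25$.*

*(ii) There is a quartic $f$ in $9n+4$ variables, with integer coefficients of $O(n)$ bits, that is SOS over $\mathbb R$. If $\sigma\ne0$ and both $\sigma$ and $\sigma f$ are SOS over $\mathbb Q$, then $\deg\sigma>cn-4$.*

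Taking $\sigma$ to be the square of a common denominator gives the statement about rational functions in the abstract.

## 5 Conclusion

O'Donnell set aside irrational certificates like Scheiderer's because he was allowing approximation. In (K), however, a constant error in the objective leaves a vanishing amount of slack in the proof as $\delta\to0$. That is enough to bring irrationality back as an obstruction to proof search.

Two questions remain. Does Theorem 4 survive the addition of exp and log instructions? And for explicitly bounded systems with rational data, can approximate proofs be found with a number of arithmetic operations polynomial in the bit-length of the input? The second is closely tied to exact semidefinite feasibility, which a recent preprint places in the counting hierarchy [15].
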